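# Proper Hereditary CNF Fragments Closed under Resolution-Based Forgetting Are Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Horn, Krom, renamable Horn and q-Horn fragments have tractable satisfiability, and each is closed under forgetting an atom by resolution. This paper proves a general converse. Let a class of CNF theories be closed under renaming atoms, under resolution-based forgetting, and under passing to arbitrary sets of subclauses. Then either it contains every CNF theory, or the satisfiability of its members is decidable in polynomial time.

The reason is an excluded-minor theorem. Every unsatisfiable theory of tree-resolution hardness at least $3d+3\lceil\log_2 d\rceil+7$ can be reduced, by forgetting and taking subclauses, to the theory of all $2^d$ full clauses on $d$ atoms. The bound is optimal up to a constant factor.

If closure under subclauses is weakened to closure under clause deletion and conditioning, then either the class expresses every Boolean function, or satisfiability is decidable in quasi-polynomial time.

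## 1 Introduction

Forgetting removes a set $V$ of atoms from a knowledge base $\Sigma$ and retains all consequences that do not involve $V$ [2, 3]. For CNF theories the result, $\mathsf{Forget}(\Sigma,V)$, can be computed by resolving on the atoms of $V$ one at a time [4].

Wang [1] showed that the Horn, Krom, renamable Horn and q-Horn fragments are closed under this operation. He also studied the following problems.

1. VAR-INDEPENDENCE asks whether $\mathsf{Forget}(\Sigma,V)\equiv\Sigma$.
2. VAR-STRONG, VAR-WEAK and VAR-MATCH ask whether $\mathsf{Forget}(\Sigma,V)$ entails, is entailed by, or is equivalent to $\Pi$.
3. VAR-ENTAILMENT and VAR-EQUIVALENCE ask whether $\mathsf{Forget}(\Pi,V)$ entails, or is equivalent to, $\mathsf{Forget}(\Sigma,V)$.

In each of the four fragments, all six problems lie at least one level lower in the polynomial hierarchy than they do for CNF.

These results were obtained one fragment at a time, starting from fragments already known to be tractable. They leave open whether some intractable fragment short of full CNF is closed under forgetting as well. Schaefer's theorem [10] does not answer this. It concerns fragments given by constraint languages, and already the renamable Horn fragment is not of that kind.

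We give three answers. Throughout, closure under forgetting refers to the resolution-based operation.

Firstly, suppose the fragment is *hereditary*, that is, closed under passing to arbitrary sets of subclauses, as the four fragments above are. If it is closed under forgetting and omits even one theory, then its satisfiability is tractable and Wang's upper bounds for Horn theories hold for all six problems (Theorem 2). This follows from a linear bound on hardness in terms of the largest complete minor (Theorem 1).

Secondly, for fragments closed under adding resolvents, closure under clause deletion is enough for the dichotomy on satisfiability (Theorem 3).

Thirdly, suppose the fragment is only *stable*, that is, closed under clause deletion and conditioning. If it is closed under forgetting and fails to express some Boolean function, then quasi-polynomial time suffices (Theorem 4).

Table 1 summarizes the first and third answers. All algorithms assume that their input lies in the fragment. Nothing is claimed about recognizing membership.

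**Table 1.** Fragments closed under forgetting. Here $n$ is the number of atoms and QP is quasi-polynomial time. The CNF column is known [1, 3].

| | CNF | Hereditary, proper | Stable, not expressively complete |
|---|---|---|---|
| Hardness | up to $n$ | $O(1)$ | $O(\log n)$ |
| Satisfiability | NP-c | P | QP |
| VAR-INDEPENDENCE, VAR-STRONG | co-NP-c | P | QP |
| The other four problems | $\Pi_2^{\rm P}$-c | in co-NP | co-nondeterministic QP |

Section 2 fixes notation and Section 3 contains the proofs. Sections 4 and 5 discuss related work and open questions.

## 2 Preliminaries

### 2.1 Clauses and fragments

A *clause* is a finite set of literals without a complementary pair, and a *theory* is a finite set of clauses. The set of atoms of $\Sigma$ is $\mathit{Var}(\Sigma)$.

An *assignment* $\rho$ is a consistent set of literals. The *conditioning* $\Sigma|\rho$ deletes the clauses satisfied by $\rho$ and removes false literals from the others. We write $\rho\tau$ for $\rho\cup\tau$. A *core* of a theory is a minimally unsatisfiable subset.

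The theory $\Sigma/p$ consists of the clauses of $\Sigma$ that do not mention $p$, together with all non-tautological resolvents on $p$. Subsumed clauses are kept. This is the strong unfolding of [1].

We write $\Sigma/W$ for the result of forgetting the atoms of $W$ in some order, using the same order for theories that are compared. Then $\Sigma/W\equiv\mathsf{Forget}(\Sigma,W)$, that is, $\Sigma/W$ is equivalent to $\exists W\,\Sigma$ [1, Corollary 7]. Clauses that do not mention $W$ survive, and $\Pi\subseteq\Sigma$ implies $\Pi/W\subseteq\Sigma/W$.

Let ${\downarrow}\Sigma$ be the set of all subclauses of clauses of $\Sigma$. A theory $\Delta$ is *down-closed* if ${\downarrow}\Delta=\Delta$. In that case $\Delta/p$ is down-closed too.

**Definition 1.** A *fragment* is a class $\mathcal C$ of theories closed under injective renaming of atoms. It is

- *proper* if it omits some theory;
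- *closed under forgetting* if $\Sigma\in\mathcal C$ implies $\Sigma/p\in\mathcal C$;
- *hereditary* if $\Sigma\in\mathcal C$ and $\Pi\subseteq{\downarrow}\Sigma$ imply $\Pi\in\mathcal C$;
- *stable* if $\Sigma\in\mathcal C$ and $\Pi\subseteq\Sigma|\rho$ imply $\Pi\in\mathcal C$.

Every hereditary fragment is stable. Note that heredity allows a clause to be replaced by several of its subclauses.

**Definition 2.** A *minor* of $\Sigma$ is a theory obtained from $\Sigma$ by repeatedly replacing the current theory $\Pi$ with some $\Pi/p$ or with a subset of ${\downarrow}\Pi$.

The *complete theory* $K_X$ consists of all $2^{|X|}$ clauses whose set of atoms is exactly $X$. We write $K_d$ when $|X|=d$. Up to renaming, every theory on at most $d$ atoms is a subset of ${\downarrow}K_d$.

### 2.2 Hardness

A *decision tree* for an unsatisfiable theory queries its atoms until the answers falsify a clause. A leaf has *rank* 0. A node whose children have ranks $a$ and $b$ has rank $\max(a,b)$ if $a\ne b$, and $a+1$ otherwise. The *hardness* $\mathrm{hd}(\Sigma)$ is the least rank of a decision tree for $\Sigma$.

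We use the following standard facts [7, 8, 9]. In (H1)–(H4) all theories are unsatisfiable.

- **(H1)** $\mathrm{hd}(\Sigma|\rho)\le\mathrm{hd}(\Sigma)$. If every clause of $\Pi$ contains a clause of $\Sigma$, then $\mathrm{hd}(\Pi)\ge\mathrm{hd}(\Sigma)$. In particular, passing to a core does not decrease hardness.
- **(H2)** If a query tree has rank $r$ and $\mathrm{hd}(\Sigma|\rho)\le s$ at each leaf $\rho$, then $\mathrm{hd}(\Sigma)\le r+s$. Hence any set $P$ of atoms has an assignment $\rho$ with $\mathrm{hd}(\Sigma|\rho)\ge\mathrm{hd}(\Sigma)-|P|$.
- **(H3)** If $\mathrm{hd}(\Sigma|l)\le\mathrm{hd}(\Sigma)-2$ for a literal $l$, then $\mathrm{hd}(\Sigma|\neg l)=\mathrm{hd}(\Sigma)$.
- **(H4)** Renamable Horn theories have hardness at most 1, and Krom theories at most 2.
- **(H5)** For a theory of length $\ell$ on $n\ge2$ atoms, one can decide in time $\ell\cdot n^{O(k)}$ whether it is unsatisfiable with hardness at most $k$. If so, it has a tree-like resolution refutation with at most $(n+1)^k$ leaves.

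## 3 Forgetting

### 3.1 Basic properties

A set $W$ of atoms is a *Horn set* of $\Sigma$ if one can choose a literal of each atom of $W$ so that no clause contains the complements of two chosen literals. Equivalently, the two-literal subclauses of $\Sigma$ over $W$ are satisfiable. This is Lewis's criterion [6].

**Lemma 1.** Let $\Sigma$ be a theory and $W$ a set of atoms.

(i) Each $D\in\Sigma/W$ is entailed by those clauses of $\Sigma$ whose literals outside $W$ all belong to $D$. In particular, for each assignment $\tau$ to $W$, the clause $D$ contains a clause of $\Sigma|\tau$.

(ii) Let $\Sigma$ be minimally unsatisfiable, let $\rho$ assign a nonempty set $P\subseteq\mathit{Var}(\Sigma)\setminus W$, and let $\Gamma$ be a core of $(\Sigma/W)|\rho$. Then $C\vee\neg r\in{\downarrow}(\Sigma/W)$ for some $C\in\Gamma$ and $r\in\rho$.

(iii) If $\Sigma$ is unsatisfiable and $W$ is a Horn set, then $\mathrm{hd}(\Sigma/W)\ge\mathrm{hd}(\Sigma)-1$.

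**Proof.** (i) Resolution on atoms of $W$ never removes a literal outside $W$, which gives the first claim. The assignment $\tau$, extended so as to falsify $D$, must therefore falsify one of these clauses. This gives the second claim.

(ii) Otherwise every clause of $\Gamma$ belongs to $\Sigma/W$ and avoids $P$. By (i), the clauses of $\Sigma$ that avoid $P$ are then unsatisfiable, contrary to minimality.

(iii) Take an optimal decision tree for $\Sigma/W$. Each leaf $\sigma$ falsifies some $D\in\Sigma/W$. By (i), $\Sigma|\sigma$ contains an unsatisfiable theory over $W$, and this theory is renamable Horn. Now apply (H4), (H1) and (H2). ∎

For literals $l,m$ on distinct atoms, write $l\to m$ if some clause of the theory contains both $\neg l$ and $m$. A *path* is a sequence $l_0\to\dots\to l_k$ of literals on distinct atoms. Its *inner atoms* are those of $l_1,\dots,l_{k-1}$.

**Lemma 2.** Let $\Delta$ be down-closed and have a path of positive length from $l$ to $m$. If $W$ contains all its inner atoms and neither end atom, then $\neg l\vee m\in\Delta/W$, whatever the order of forgetting.

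**Proof.** Each step of the path is a two-literal clause of $\Delta$. Forgetting an inner atom merges two steps into one. Forgetting an atom off the path leaves all steps in place. ∎

Given a distinguished clause $C\in\Gamma$ and a literal $r$ whose atom does not occur in $\Gamma$, let $\Gamma^r$ be $\Gamma$ with $C$ replaced by $C\vee\neg r$.

**Lemma 3.** If $\Gamma$ is minimally unsatisfiable, then every atom of $\Gamma$ has a literal that is reached from $r$ by a path in $\Gamma^r$.

**Proof.** We use induction on the number of atoms. Let $v$ be an atom of $\Gamma$. If $C$ mentions $v$, one step suffices.

Otherwise choose $D\in\Gamma$ mentioning $v$, a model $M$ of $\Gamma\setminus\{D\}$, and a literal $l\in C$ true in $M$. Let $\Gamma'$ be a core of $\Gamma|l$. The only clause of $\Gamma|l$ false in $M$ is $D\setminus\{\neg l\}$, so $\Gamma'$ contains this clause and mentions $v$.

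By Lemma 1(ii) with $W=\emptyset$, some $C'\in\Gamma'$ has $C'\vee\neg l\in{\downarrow}\Gamma$. The induction hypothesis for $\Gamma'$, $C'$ and $l$ gives a path from $l$ to a literal of $v$. Prefix it with $r\to l$. ∎

**Lemma 4.** Let $\Gamma$ be an unsatisfiable set of two-literal clauses. There are a two-element set $X\subseteq\mathit{Var}(\Gamma)$ and a set $W\subseteq\mathit{Var}(\Gamma)\setminus X$ such that $K_X\subseteq\Gamma/W$ for a suitable order.

**Proof.** We use induction on the number of atoms, and may assume that $\Gamma$ is minimally unsatisfiable. If $\Gamma/x$ has no unit clause for some atom $x$ of $\Gamma$, apply the induction hypothesis to $\Gamma/x$.

Otherwise every atom $x$ has a literal $y$ with $x\vee y,\ \neg x\vee y\in\Gamma$. Fix such $x$ and $y$. The two clauses entail $y$, so by minimality no other clause contains $y$. The atom of $y$ likewise has a literal $w$ with $y\vee w,\ \neg y\vee w\in\Gamma$. Hence $w\in\{x,\neg x\}$, and $\Gamma$ contains
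$$w\vee y,\qquad \neg w\vee y,\qquad w\vee\neg y.$$

Let $\Gamma_0$ consist of the remaining clauses. It has no model satisfying $w\wedge y$. By minimality it has a model satisfying $w\wedge\neg y$ and a model satisfying $\neg w\wedge y$. Forgetting all other atoms from $\Gamma_0$ therefore produces $\neg w\vee\neg y$. ∎

### 3.2 Constructing complete minors

We grow a set of atoms joined by complete two-atom theories, spending three units of hardness for each new atom. The remaining hardness supplies one three-literal clause, which is then copied onto every triple of these atoms.

Atoms $p$ and $q$ are *tied* in $\Delta$ if $K_{\{p,q\}}\subseteq\Delta$. If two atoms are both tied to $u$ in $\Delta$, they are tied to each other in $\Delta/u$.

**Definition 3.** A *configuration* for $\Sigma$ is a triple $(\Delta,X,\Gamma)$ such that

(a) $\Delta$ is a down-closed minor of $\Sigma$;

(b) $X$ is a set of at least two atoms, one of which, the *centre*, is tied in $\Delta$ to all the others;

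(c) $\Gamma\subseteq\Delta$ is minimally unsatisfiable and mentions no atom of $X$;

(d) $C\vee\neg r\in\Delta$ for some $C\in\Gamma$ and some literal $r$ over $X$.

Thus $\Gamma^r\subseteq\Delta$. We always write $x$ for the atom of $r$.

**Lemma 5.** If $\mathrm{hd}(\Sigma)=h\ge3$, there is a configuration with $|X|=2$ and $\mathrm{hd}(\Gamma)\ge h-3$.

**Proof.** Let $\Sigma_0$ be a core of $\Sigma$. By (H4) it is not renamable Horn, so there is a minimal set $W_0\subseteq\mathit{Var}(\Sigma_0)$ that is not a Horn set of $\Sigma_0$.

Apply Lemma 4 to the two-literal subclauses of $\Sigma_0$ over $W_0$, obtaining $X$ and $W$. The set $W$ is a proper subset of $W_0$, so it is a Horn set. Put $\Delta=({\downarrow}\Sigma_0)/W$. This theory contains both $K_X$ and $\Sigma_0/W$.

By Lemma 1(iii) and (H2), some assignment $\rho$ to $X$ satisfies $\mathrm{hd}((\Sigma_0/W)|\rho)\ge h-3$. Let $\Gamma$ be a core of that theory. Condition (d) follows from Lemma 1(ii). ∎

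**Lemma 6.** If $(\Delta,X,\Gamma)$ is a configuration with $\mathrm{hd}(\Gamma)=h\ge3$, there is a configuration $(\Delta',X',\Gamma')$ with $|X'|=|X|+1$ and $\mathrm{hd}(\Gamma')\ge h-3$.

**Proof.** We use induction on $|\mathit{Var}(\Gamma)|$.

*Step 1: growing a Horn set.* Choose a maximal set $R$ of literals on distinct atoms, with $r\in R$, such that

- (R1) every member of $R$ is reached from $r$ by a path of $\Gamma^r$ lying within $R$;
- (R2) no clause of $\Gamma^r$ contains the complements of two members of $R$.

Let $W$ be the set of atoms of $R\setminus\{r\}$. To simplify notation, change signs so that $R=\{r\}\cup\{\neg w:w\in W\}$. By (R2), $C$ has no positive literal over $W$, and every other clause of $\Gamma$ has at most one. So $W$ is a Horn set of $\Gamma$.

Let $\Gamma_1$ consist of $C$ and the clauses of $\Gamma$ that have a positive literal over $W$. Put $B=\mathit{Var}(\Gamma_1)\setminus W$.

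Let $m$ be a literal over $B$ that occurs in $\Gamma_1$. Then $l\to m$ for some $l\in R$. By maximality $R\cup\{m\}$ violates (R2), so also $l'\to\neg m$ for some $l'\in R$. Lemma 2 gives
$$\neg r\vee p,\ \ \neg r\vee\neg p\ \in\ \Delta/W\qquad\text{for all }p\in B.\tag{1}$$

*Step 2: some assignment $\beta$ to $B$ has $\mathrm{hd}(\Gamma|\beta)\le1$.* Let $M$ be a model of $\Gamma\setminus\{C\}$, and let $\beta$ be its restriction to $B$. The theory $(\Gamma_1\setminus\{C\})|\beta$ is definite Horn over $W$. Its least model $\tau$ lies below $M$.

Replace the values of $M$ on $W$ by those of $\tau$. The result satisfies $\Gamma_1\setminus\{C\}$. It also satisfies $\Gamma\setminus\Gamma_1$, where atoms of $W$ occur only negatively. So it falsifies $C$.

Thus the negative clause $C|\beta$ is false in the least model $\tau$. Hence $\Gamma_1|\beta$ is an unsatisfiable Horn theory, and the claim follows. In particular $B\neq\emptyset$.

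*Step 3: retaining hardness.* If $|B|\ge2$, let $P$ consist of two atoms of $B$. By Lemma 1(iii) and (H2), some assignment $\rho$ to $P$ has
$$\mathrm{hd}((\Gamma/W)|\rho)\ge h-3.$$

If $|B|=1$, let $P=B$ and let $\rho$ be the assignment opposite to $\beta$. We show that no hardness is lost. By Step 2 and (H3), $\mathrm{hd}(\Gamma|\rho)=h$.

Let $\tau'$ be the least model of $(\Gamma_1\setminus\{C\})|\rho$ over $W$. Forward chaining assigns the true atoms of $\tau'$ one at a time, and each is a unit clause when it is assigned. By (H3) the hardness remains $h$.

After this, every remaining clause that mentions $W$ has a negative literal over $W$, since otherwise forward chaining would continue. Making the remaining atoms of $W$ false therefore only deletes clauses. So $\mathrm{hd}(\Gamma|\rho\tau')\ge h$.

By Lemma 1(i), every clause of $(\Gamma/W)|\rho$ contains a clause of $\Gamma|\rho\tau'$. By (H1),
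$$\mathrm{hd}((\Gamma/W)|\rho)\ge h.$$

*Step 4: the new configuration.* In both cases let $\Gamma'$ be a core of $(\Gamma/W)|\rho$, and put
$$\Delta'=(\Delta/W)/x,\qquad X'=(X\setminus\{x\})\cup P.$$
Since $\Gamma/W\subseteq\Delta'$, conditions (a) and (c) hold, and Lemma 1(ii) gives (d).

By (1), every atom of $X$ that was tied to $x$ is tied in $\Delta'$ to every atom of $P$. If $x$ was not the centre, the old centre is therefore a centre of $X'$. If $x$ was the centre, the other atoms of $X$ have become pairwise tied, and any of them is a centre of $X'$. So (b) holds.

If $|B|\ge2$, we are done. If $|B|=1$, then $|X'|=|X|$, $\mathrm{hd}(\Gamma')\ge h$, and $\Gamma'$ has fewer atoms than $\Gamma$. The induction hypothesis applies. ∎

**Lemma 7.** Let $s\ge3$. If there is a configuration with $|X|\ge s+2$ and $\mathrm{hd}(\Gamma)\ge4$, then some minor of $\Sigma$ contains all three-literal clauses over a set of $s$ atoms.

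**Proof.** If $x$ is not the centre, forget the centre. We may thus assume that $x$ is tied in $\Delta$ to every atom of an $s$-element set $Y\subseteq X$. We still have $\Gamma^r\subseteq\Delta$.

List the atoms of $\Gamma$ as $v_1,\dots,v_n$ so that each $v_i$ has a literal reached from $r$ by a path of $\Gamma^r$ with inner atoms among $v_1,\dots,v_{i-1}$. Call every such literal *accessible*. The list exists by Lemma 3: take a path to an unlisted atom, and append to the list the first unlisted atom of $\Gamma$ on that path.

Let $Q$ be the set of atoms with two accessible literals, and let $H$ be the set of atoms with only one. Suppose a clause contained $\neg l_i$ and $\neg l_j$, where $l_i,l_j$ are the accessible literals of $v_i,v_j\in H$ and $i<j$. Then $l_i\to\neg l_j$ would make $\neg l_j$ accessible, which is impossible. So $H$ is a Horn set of $\Gamma$.

By Lemma 1(iii), $\mathrm{hd}(\Gamma/H)\ge3$, so $\Gamma/H$ is not Krom. Consequently $\Delta/H$ contains a three-literal clause $m_1\vee m_2\vee m_3$ over $Q$.

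Starting from $\Delta/H$, forget $x$, and then forget the atoms of $Q$ in the order of the list. For every literal $b$ over $Y$ and each $i$, the theory $\Delta$ has a path
$$\neg b\to r\to\dots\to\neg m_i$$
whose inner atoms are $x$ and atoms listed before the atom of $m_i$. By Lemma 2, the clause $b\vee\neg m_i$ is present when the atom of $m_i$ is about to be forgotten.

That step can therefore replace $m_i$ by any literal over $Y$. Given literals $b_1,b_2,b_3$ on distinct atoms of $Y$, the three replacements turn $m_1\vee m_2\vee m_3$ into $b_1\vee b_2\vee b_3$. The order of forgetting does not depend on the $b_i$, so the final theory contains all these clauses. ∎

**Theorem 1.** Let $d\ge2$. Every unsatisfiable theory $\Sigma$ with
$$\mathrm{hd}(\Sigma)\ge 3d+3\lceil\log_2 d\rceil+7$$
has $K_d$ as a minor. It therefore has a renamed copy of every theory on at most $d$ atoms as a minor.

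**Proof.** Put $j=\lceil\log_2d\rceil$ and $s=d+j$, so that $\mathrm{hd}(\Sigma)\ge3s+7$. Apply Lemma 5 once and Lemma 6 $s$ times. This gives a configuration with $|X|=s+2$ and $\mathrm{hd}(\Gamma)\ge4$. By Lemma 7, the theory of all clauses with at most three literals over $s$ atoms is a minor of $\Sigma$.

Suppose all clauses with at most $w$ literals over a set of atoms are present. Forgetting one atom $y$ produces all clauses with at most $2w-2$ literals over the other atoms. Indeed, split such a clause as $D_1\vee D_2$ with $|D_1|,|D_2|\le w-1$, and resolve $D_1\vee y$ with $D_2\vee\neg y$.

After $j$ such steps, $d$ atoms remain and all clauses with at most $2^j+2\ge d$ literals are present. ∎

The bound is optimal up to a constant factor, since $K_{d-1}$ has hardness $d-1$ and no $K_d$ minor.

### 3.3 Complexities

#### 3.3.1 Hereditary fragments

**Theorem 2.** Let $\mathcal C$ be a proper hereditary fragment closed under forgetting. For theories in $\mathcal C$ the following hold.

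(i) Unsatisfiable theories have bounded hardness and tree-like resolution refutations of polynomial size.

(ii) Satisfiability, clausal entailment, VAR-STRONG and VAR-INDEPENDENCE are decidable in polynomial time.

(iii) VAR-WEAK, VAR-MATCH, VAR-ENTAILMENT and VAR-EQUIVALENCE are in co-NP.

If $\mathcal C$ omits a theory on at most $d\ge2$ atoms, the polynomials have degree $O(d)$.

**Proof.** (i) The fragment is closed under minors and omits $K_d$. Apply Theorem 1 and (H5).

(ii) Satisfiability is decided by (i) and (H5). Clausal entailment reduces to it, because $\mathcal C$ is closed under conditioning. Moreover, $\mathsf{Forget}(\Sigma,V)$ entails a clause $c$ exactly when $\Sigma$ entails $c$ with its literals over $V$ removed. This decides VAR-STRONG, and VAR-INDEPENDENCE is the case $\Pi=\Sigma$.

(iii) An interpretation satisfies $\mathsf{Forget}(\Sigma,V)$ exactly when $\Sigma|\rho$ is satisfiable, where $\rho$ is its restriction to the atoms outside $V$. A counter-model to any of the four statements can thus be verified in polynomial time. ∎

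Part (iii) cannot be improved in general, since these problems are co-NP-complete for Horn theories [1].

**Example 1.** Fix $k\ge2$. Consider the theories whose atoms can be partitioned into a set $H$ and blocks of at most $k$ atoms, so that each clause is of one of two kinds:

- a Horn clause over $H$;
- negative literals over $H$ together with arbitrary literals from a single block.

Subclauses and resolvents have the same form. The fragment contains $K_k$ and omits $K_{k+1}$. So the theorem covers fragments beyond q-Horn, and their hardness bounds can be arbitrarily large. □

#### 3.3.2 Fragments closed under resolution

The renamable Horn and q-Horn fragments remain closed when resolvents are added and their parents are kept [1, Theorem 1]. Under this form of closure, heredity need not be assumed.

**Theorem 3.** Let $\mathcal C$ be a proper fragment closed under deleting clauses and adding resolvents. Then its unsatisfiable members have bounded hardness, and satisfiability of its members is decidable in polynomial time.

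**Proof.** Let $\Gamma$ be a core of a member of $\mathcal C$, and let $\Gamma^*\in\mathcal C$ be its closure under resolution.

For an atom $p$ of $\Gamma$, forget all other atoms. The result is unsatisfiable. By Lemma 1(i) and minimality, it does not contain the empty clause. Hence both unit clauses $p$ and $\neg p$ belong to $\Gamma^*$.

Resolving with these units shows that $\Gamma^*$ is down-closed. So every minor of $\Gamma$ is a subset of $\Gamma^*$ and lies in $\mathcal C$. Since $\mathcal C$ is proper, Theorem 1 bounds $\mathrm{hd}(\Gamma)$. Now apply (H1) and (H5). ∎

For languages given by a set of permitted clauses, it is enough that the result of forgetting be *expressible*.

**Corollary 1.** Let $L$ be a set of clauses. Suppose that forgetting an atom from any finite subset of $L$ gives a result equivalent to a subset of $L$ over the remaining atoms. Then either $L$ contains a renamed copy of every theory, or satisfiability of finite subsets of $L$ is decidable in polynomial time.

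**Proof.** Forgetting the pivot from two resolvable clauses gives their resolvent, which mentions all the remaining atoms. It is the only clause over those atoms that it entails, so it belongs to $L$. Apply Theorem 3 to the renamed copies of finite subsets of $L$. ∎

#### 3.3.3 Stable fragments

Every Boolean function of $d$ atoms is expressed by a subset of $K_d$. So a stable fragment that fails to express some Boolean function omits some $K_d$.

The construction of Section 3.2 is not available here, because it deletes literals freely. We use a counting argument instead.

**Theorem 4.** Let $\mathcal C$ be a stable fragment that is closed under forgetting and omits $K_d$, where $d\ge1$. Every unsatisfiable $\Sigma\in\mathcal C$ on $n\ge1$ atoms satisfies
$$\mathrm{hd}(\Sigma)\le5d\,(1+d\,8^d\ln n).$$
Consequently parts (ii) and (iii) of Theorem 2 hold for $\mathcal C$ with quasi-polynomial time in place of polynomial time.

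**Proof.** Put $\varepsilon=1/(d\,8^d)$. Let $h(t)$ be the largest hardness of an unsatisfiable member of $\mathcal C$ with at most $t$ atoms. We prove
$$\mathrm{hd}(\Sigma)\le5d+h((1-\varepsilon)n).\tag{2}$$
Since $h(t)=0$ for $t<1$, iterating (2) gives the stated bound. The algorithmic claims then follow as in Theorem 2.

Call an assignment $\rho$ *large* if every unsatisfiable subset of $\Sigma|\rho$ has more than $(1-\varepsilon)n$ atoms. Subsets of large assignments are large, and a large assignment leaves more than $n/2$ atoms unassigned. If $\rho$ is not large, then $\mathrm{hd}(\Sigma|\rho)\le h((1-\varepsilon)n)$. By (H2), it suffices to build a query tree of rank at most $5d$ with no large leaf.

A tuple of distinct atoms unassigned by $\rho$ is *free at* $\rho$ if $\rho\alpha$ is large for every assignment $\alpha$ to the tuple. Let $p_k(\rho)$ be the number of free $k$-tuples divided by $n^k$.

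*Step 1: $p_d(\rho)\le4^{-d}$.* Fix a linear order on the subsets of $\Sigma$ that extends inclusion. Let $G(\sigma)$ be the first subset that is unsatisfiable under $\sigma$.

Consider a free $d$-tuple with set of atoms $X$, and let $W$ be the set of the other unassigned atoms. For an assignment $\alpha$ to $X$, put $G=G(\rho\alpha)$.

The theory $(G|\rho)/W$ contains a clause $D$ falsified by $\alpha$. By Lemma 1(i), the clauses of $G$ whose literals over $X$ lie in $D$ are already unsatisfiable under $\rho\alpha$. By minimality they are all of $G$. So $D$ mentions every atom of $X$ that $G$ mentions.

If $G(\rho\alpha)$ mentioned all of $X$ for every $\alpha$, we would obtain $K_X\subseteq(\Sigma|\rho)/W$, and hence $K_d\in\mathcal C$. So for some $\alpha$, some $x\in X$ does not occur in $G(\rho\alpha)$.

Let $\alpha'$ be $\alpha$ without the value of $x$. Then $G(\rho\alpha)$ is unsatisfiable under $\rho\alpha'$, and every set that is unsatisfiable under $\rho\alpha'$ is so under $\rho\alpha$. Hence $G(\rho\alpha')=G(\rho\alpha)$.

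As $\rho\alpha'$ is large, $G(\rho\alpha')$ omits fewer than $\varepsilon n$ atoms, and $x$ is one of them. The tuple is determined by the position of $x$, the other entries, $\alpha'$, and finally $x$. Therefore
$$p_d(\rho)\le d\,2^{d-1}\varepsilon\le4^{-d}.$$

*Step 2: building the tree.* Put
$$\Phi(\rho)=\sum_{k=0}^{d-1}4^kp_k(\rho).$$
This quantity does not increase when $\rho$ is extended. For large $\rho$ we have $p_0(\rho)=1$ and $1\le\Phi(\rho)<4^d$.

Let $\rho$ be large and $x$ unassigned. Let $b_k(x)$ be the number of $k$-tuples free at both $\rho\cup\{x\}$ and $\rho\cup\{\neg x\}$, divided by $n^k$. A tuple free at either extension is free at $\rho$. It is free at both exactly when appending $x$ gives a tuple free at $\rho$. Thus
$$p_k(\rho\cup\{x\})+p_k(\rho\cup\{\neg x\})\le p_k(\rho)+b_k(x),\qquad \sum_xb_k(x)=n\,p_{k+1}(\rho).$$

There are more than $n/2$ choices of $x$. By averaging and Step 1, one of them satisfies
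$$\sum_{k<d}4^kb_k(x)\le2\sum_{k<d}4^kp_{k+1}(\rho)=\tfrac12\bigl(\Phi(\rho)-1+4^dp_d(\rho)\bigr)\le\tfrac12\Phi(\rho).$$
Query this atom. At one of the two children, the value of $\Phi$ is at most $\frac34\Phi(\rho)$. Continue until the assignment is no longer large.

By induction on the tree, a node of rank $t\ge1$ has $\Phi\ge(4/3)^{t-1}$. Since $(4/3)^5>4$, the root has rank at most $5d$. This proves (2). ∎

The next example shows that the logarithm in Theorem 4 is necessary. In particular, Theorem 2(i) fails for stable fragments.

**Example 2.** In a binary tree whose leaves are atoms, call the set of leaves below a node a *block*. Let $\mathcal C$ consist of the theories that have such a tree, with all their atoms among the leaves, satisfying this condition: a clause that mentions atoms both inside and outside a block contains the whole block with a single sign.

The fragment is stable, as one sees by removing the assigned atoms from the tree. It omits $K_3$, since some block contains exactly two of any three leaves.

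It is also closed under forgetting. Suppose a resolvent on $x$ mentions $y$ inside a block $B$ and $z$ outside it. If $x\notin B$, the parent mentioning $y$ contains $B$ with a single sign. If $x\in B$, the parent mentioning $z$ does. In both cases the resolvent contains $B\setminus\{x\}$ with a single sign.

Now take the complete binary tree of height $k$. Let $\Sigma_k$ contain the all-positive and the all-negative clause on its $2^k$ leaves. For each node with child blocks $A$ and $B$, add
$$\bigvee_{a\in A}a\vee\bigvee_{b\in B}\neg b\qquad\text{and}\qquad\bigvee_{a\in A}\neg a\vee\bigvee_{b\in B}b.$$
Then $\Sigma_k\in\mathcal C$. The added clauses force every block to be constant, so $\Sigma_k$ is unsatisfiable.

Every literal extends to a constant assignment of the half of the leaves that contains its atom, and this assignment leaves a copy of $\Sigma_{k-1}$. Since $\mathrm{hd}(\Sigma_0)=1$, induction and (H1) give $\mathrm{hd}(\Sigma_k)\ge k+1$. □

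## 4 Related Work

### 4.1 Tractable fragments

The closest work is Wang's [1], which proves closure under forgetting for particular tractable fragments, the largest being the q-Horn fragment of Boros, Crama and Hammer [5]. Theorems 2–4 go in the opposite direction and assume no syntactic description of the fragment.

Schaefer's dichotomy [10] covers classes in which the permitted constraints may be placed on arbitrary atoms. Our fragments may also restrict how clauses interact, and need not be closed under union.

Hardness and the algorithm in (H5) are due to Kullmann [7]; see also [8, 9], where hardness is bounded for several specific classes. Variable elimination has been used as a decision procedure for theories of bounded induced width [12] and for β-acyclic theories [11]. Here it serves only in the analysis. It could not serve as the algorithm in an arbitrary order, since forgetting can produce exponentially many clauses even from Horn theories [1].

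### 4.2 Minors and shattering

Theorem 1 has the form of Wagner's weakening of Hadwiger's conjecture [14], with hardness in place of chromatic number and forgetting in place of contraction. Karve and Hirani [13] characterize the graphs that support unsatisfiable 2-CNFs by forbidden topological minors. That concerns the underlying graph, and is a different notion from Definition 2.

Several steps of the proofs have precedents.

- Growing a connected set that is cheap to remove follows an idea of Duchet and Meyniel [15].
- The distinction between atoms reachable with one sign and with both is familiar from skew-symmetric graphs [16].
- Lemma 4 is close to known reductions of minimally unsatisfiable theories of deficiency two [19].
- In Theorem 4, the canonical subsets are used as in the sampling lemma of Gärtner and Welzl [17]. The potential adapts the count of shattered sets used by Alon, Hanneke, Holzman and Moran [18].

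## 5 Concluding Remarks

For hereditary fragments, closure under resolution-based forgetting leaves two possibilities. The fragment is all of CNF, or it is tractable and satisfies the Horn upper bounds for the six forgetting problems. A single algorithm, generalized unit propagation at a suitable level, decides satisfiability in all the tractable cases.

Three questions are not settled here.

1. Can the time bound for stable fragments be made polynomial? Example 2 shows that bounded hardness cannot be the reason.
2. Does Theorem 2 hold when the result of forgetting is only required to be equivalent to a member of the fragment? Corollary 1 handles satisfiability for clause languages.
3. Can the degree of the polynomial in Theorem 2(ii) be made independent of the fragment?
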